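# Active Target Localization in Separable Unimodal Fields with Nearly Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A target that induces a separable unimodal field on an $n\times n$ grid can be localized from noisy samples of that field. Choudhary, Kumar, Narayanan and Mitra bounded the size of the region obtained by matrix completion from $O(\nu n\log^2 n)$ samples, where $\nu\le n$ is the coherence. This paper obtains a smaller region, with the optimal leading constant, from a number of samples that does not depend on $n$. If $s$ is the signal-to-noise ratio per sample, then $O(\nu^2+s^{-1}(\log\nu)^{3/4+o(1)})$ adaptive samples suffice. A lower bound for all adaptive strategies shows that the term $\nu^2$ and the exponent $3/4$ are both optimal. For non-adaptive strategies the exact order is $\nu^2+s^{-1}\log\nu$. The algorithm runs in polynomial time and needs no smoothness, symmetry or parametric model of the decay.

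## I. Introduction

In sonar imaging, environmental monitoring and similar applications, a target reveals itself through a field that is costly to measure and whose decay law is unknown. Choudhary, Kumar, Narayanan and Mitra [1] proposed to rely on only two properties of such a field, separability and unimodality. The discretized field is then a rank-one matrix $\mathbf H=\sigma_0\mathbf u_0\mathbf v_0^T\in\mathbb R^{n\times n}$ with unimodal singular vectors. Their PAMCUR algorithm completes $\mathbf H$ from $O(\nu n\log^2n)$ random entries and uses unimodal regression to enclose the peak in a box.

Their main guarantee [1, Theorem 2] is as follows. Let $\zeta$ bound the Frobenius error of the completed matrix, and let $\sigma$ be its largest singular value. Put $\rho_u=\|\mathbf u_0\|_1/\sqrt n$, $\rho_v=\|\mathbf v_0\|_1/\sqrt n$ and $\zeta'=4\sqrt{1-\zeta^2/\sigma^2}-3$. Suppose that $\zeta^2/\sigma^2<7/16$, that $\rho_u,\rho_v\le\zeta'/2$, and that the edges of the returned box lie in the tails of the field. Then the area of the box is less than
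$$16\,\rho_u^2\rho_v^2n^2/(\zeta')^4. \tag{1}$$

We ask how small such a box can be and how many samples are needed to find it.

### A. Contributions and Organization

Let $\rho\ge\max\{\rho_u,\rho_v\}$, let $s$ be a lower bound on the signal-to-noise ratio (SNR) per sample, and put
$$K=3+\log(\nu\rho^2).$$
Up to a constant, $K$ counts the spatial scales over which the energy of the field may be spread. It is always $O(1+\log\nu)$.

Our main result, Theorem 2, replaces (1) by $(1+\gamma)\rho_u^2\rho_v^2n^2$ for any fixed $\gamma>0$, with no side conditions on the field or the output. Theorem 3 is its converse. For $\rho\le1/2$ and $\nu\rho^2\ge2$, they give the following bounds on the minimax numbers of adaptive and non-adaptive samples:
$$c\Big(\nu^2+\frac{K^{3/4}}{s\,(\log K)^{3/2}}\Big)\le m_{\rm act}\le C\Big(\nu^2+\frac{(K\log K)^{3/4}}{s}\Big),\qquad m_{\rm pas}=\Theta\Big(\nu^2+\frac{\log\nu}{s}\Big). \tag{2}$$

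These two theorems assume independent Gaussian noise. Theorem 1 is deterministic and improves (1) for PAMCUR itself. It drops the last two hypotheses, raises $7/16$ to the optimal value $1/2$, and reduces the area by a factor of at least four.

Section II gives the model. Section III presents the algorithm and its guarantees, Section IV the lower bounds, and Section V the conclusions. The proofs are in Appendices A–G.

### B. Related Work

The analysis in [1] uses the error bound of Candès and Plan [2]. Sharper bounds for noisy matrix completion are known [3], [4], but without a shape constraint, a small relative error requires at least order $n+n/s$ random samples. Greedy search in separable unimodal fields is studied in [5]. Chen and Mitra [6] replace separability by radial symmetry and Lipschitz continuity, and bound the asymptotic error of a point estimate. Narayanamurthy and Mitra [7] take $n$ initial samples. Under a distributional assumption on the completed matrix, they obtain error $O(\log^2m/m)$ after $m$ further samples, with a constant that depends on the gaps between entries. Instance-dependent guarantees for rank-one and unimodal bandits [8], [9] also involve such gaps, which may vanish in our class. To our knowledge, the minimax sample complexity in the model of [1] has not been determined before.

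Concentrating samples on a shrinking set of survivors is the idea behind distilled sensing [10] and median elimination [11]. Tánczos and Castro [12] showed that it removes the logarithmic cost of an unknown location for flat signals on intervals and submatrices. Our lower bound shows that a fractional power of a logarithm remains when the profile is unknown. The elementary parts of that bound use standard arguments, as in [12], [13].

The geometric histograms in our reconstruction step are due to Birgé [14]. Fractional powers of a logarithm also occur in non-adaptive testing against the monotone cone [15]. Our scores combine sum and scan statistics from submatrix detection [16], [17]. In particular, the rates of Knight and Chhor [17] imply that a $D^{1/2}\times D^{3/4}$ submatrix of a fully observed $D\times D$ Gaussian matrix becomes detectable at total energy of order $D^{3/4}$. We plant such a submatrix among the scales of a unimodal field and prove that adaptive sampling does not lower this exponent.

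### C. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The product $\otimes$ is the outer product, applied elementwise to sets, and $|U|$ is Lebesgue measure. Total variation distance is denoted by TV. The letters $c,C$ denote positive absolute constants, and a subscript $\eta$ or $\gamma$ indicates dependence on that parameter.

For a bounded set $\mathcal T$, let $\operatorname{rad}\mathcal T=\sup_{\mathbf t\in\mathcal T}\|\mathbf t\|$ and $\omega(\mathcal T)=\mathbb E\sup_{\mathbf t\in\mathcal T}\langle\mathbf g,\mathbf t\rangle$, with $\mathbf g$ standard Gaussian. We use Gaussian concentration and Chevet's inequality [18] in the following forms.

**(G1)** If $\mathbf x$ is centered Gaussian with covariance at most $\tau^2\mathbf I$, then $\sup_{\mathbf t\in\mathcal T}\langle\mathbf x,\mathbf t\rangle\le\tau(\omega(\mathcal T)+z\operatorname{rad}\mathcal T)$ with probability at least $1-e^{-z^2/2}$, for all $z\ge0$.

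**(G2)** If $\mathcal A$ and $\mathcal B$ have radius at most one, then $\omega(\mathcal A\otimes\mathcal B)\le C(\omega(\mathcal A)+\omega(\mathcal B))$.

## II. System Model

### A. Target Field Assumptions

Let $\mathcal U_l$ be the cone of non-negative vectors that are non-decreasing up to index $l$ and non-increasing from $l$ on. Its members are called unimodal. A *peak* of a field is a position of a largest entry, and a *box* is a product of two intervals.

A sample at $(i,j)$ returns $\mathbf H(i,j)$ plus fresh $\mathcal N(0,\epsilon^2)$ noise. A position may be sampled repeatedly. A strategy may be randomized, and it is *adaptive* if its positions may depend on earlier answers.

Fix $1\le\nu\le n$, $\nu^{-1/2}\le\rho\le1$ and $s>0$. The class $\mathcal H(\nu,\rho,s)$ is defined by the following assumptions.

**(A1)** $\mathbf H=\sigma_0\mathbf u_0\mathbf v_0^T$, where $\mathbf u_0,\mathbf v_0$ are unimodal unit vectors.

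**(A2)** $n\|\mathbf u_0\|_\infty^2\le\nu$, $n\|\mathbf v_0\|_\infty^2\le\nu$, and $\rho_u,\rho_v\le\rho$.

**(A3)** $\sigma_0^2/(n^2\epsilon^2)\ge s$.

The choice $\nu=n$, $\rho=1$ makes (A2) vacuous. The restriction $\nu\rho^2\ge1$ loses nothing, since $\|\mathbf u_0\|_\infty\|\mathbf u_0\|_1\ge1$.

### B. Subsampled Formulation

We identify an $M\times M$ matrix with a step function on the $M^2$ equal cells of $[0,1)^2$, and call $M$ its resolution. The field becomes $H=(\sigma_0/n)f_0\otimes g_0$, where $\|f_0\|=1$, $f_0\le\sqrt\nu$ and $\|f_0\|_1\le\rho$, and likewise for $g_0$.

If $0\le\phi\le B$ is unimodal, its oscillations over $M$ equal intervals sum to at most $2B$. Let $\tilde\phi$ replace $\phi$ on each interval by a constant between its infimum and supremum there. Then
$$\|\phi-\tilde\phi\|\le B\sqrt{2/M},\qquad\|\phi-\tilde\phi\|_1\le2B/M. \tag{3}$$

Let $0<\eta\le1/10$ and $N\ge2\nu/\eta^2$. Let $G$ be the function of resolution $N$ that agrees with $H$ at the lower left corner of every cell. Sampling a cell means sampling $H$ at that corner. By (3), $G=h\,f\otimes g$ with $f,g$ unimodal of unit norm, and
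$$\|G-H\|\le\frac{3\eta\sigma_0}{n},\qquad\frac{\sigma_0}{2n}\le h\le\frac{2\sigma_0}{n},\qquad\|f\|_1,\|g\|_1\le3\rho. \tag{4}$$
Let $(x_0,y_0)$ be the center of a peak cell of $G$. Unimodality gives
$$f(x)^2|x-x_0|\le1,\qquad f(x)|x-x_0|\le3\rho. \tag{5}$$

A function $\Xi$ of resolution $M$ is *noise of level $\tau$* if its cell values are independent centered Gaussians of variance at most $M^2\tau^2$. Then $\operatorname{Var}\langle\Xi,\phi\rangle\le\tau^2\|\phi\|^2$ for all $\phi$. Averaging $k$ samples per cell of $G$ leaves noise of level $\epsilon/(N\sqrt k)$. Averaging cells to a coarser resolution that divides $N$ preserves the level.

## III. Sampling and Reconstruction Approach

### A. The DISCUR Algorithm

The algorithm first finds two thin strips outside which the field has little fine-scale energy. It reconstructs the field finely inside the strips and coarsely elsewhere, and finishes with the regression stage of [1].

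*Parameters.* Given $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, put $\eta=\sqrt\gamma/(20C_1)$, where $C_1\ge1$ is the absolute constant in (13). Let $N=2^L$ be the least power of two that is at least $C_\eta\nu$. Let $a_*\ge0$ be the largest integer with $72\rho^2(2^{a_*}-1)\le\eta^2$. Set
$$D=L-a_*+1,\quad\Lambda=(D\log D)^{3/4},\quad R=\lceil\log_2L\rceil,\quad\Delta=\frac{16^{-R}}8,\quad k=\Big\lceil\frac{C'_\eta\Lambda\log(1/\delta)}{sN^2}\Big\rceil.$$
Let $w=2^{-j}$ be the largest power of two not exceeding $2^{-26}\eta^24^{-R}\Delta/\Lambda$. Let $N'$ be the least power of two that is at least $2/(w\eta^2)$.

We have $1/w\le CL^7/\eta^2$. Hence a sufficiently large $C_\eta\ge2/\eta^2$ ensures that $D\ge3$, $2R\le L$, $j\le L/2$ and $N'\le N$. The constant $C'_\eta$ is chosen large in the proofs.

*Scores.* Index $\mathbb R^D$ by the scales $a_*,\dots,L$. Let $\mathcal P$ consist of the vectors $\mathbf 1_P/\sqrt D$, where $P$ is a possibly empty initial segment of the scales. Define
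$$\mathcal K(t)=\big\{\mathbf c\in(2\sqrt D)^{-1}\mathbb Z_{\ge0}^D:\ \|\mathbf c\|\le1,\ \|\mathbf c\|_1\le t/\sqrt{\log D}\big\}.$$
With $t_1=\Lambda^{1/3}$ and $t_2=\Lambda^{1/2}$, define a set of non-negative matrices by
$$\mathcal C=\frac{\mathcal K(t_2)\otimes\mathcal K(t_2)}{t_2}\ \cup\ \frac{\mathcal K(t_1)\otimes\mathcal P}{t_1}\ \cup\ \frac{\mathcal P\otimes\mathcal K(t_1)}{t_1}\ \cup\ (\mathcal P\otimes\mathcal P).$$

Let $I_a(x)$ be the dyadic interval of length $2^{-a}$ containing $x$. Let $I_a^+(x)$ be its concentric triple, clipped to $[0,1)$, and put $\psi_{a,x}=2^{a/2}1_{I_a^+(x)}$. The score of a point under data $Y$ is
$$S_Y(x,y)=\max_{\mathbf C\in\mathcal C}\ \sum_{a=\max\{j,a_*\}}^{L}\ \sum_{b=a_*}^{L}\mathbf C(a,b)\,\langle Y,\psi_{a,x}\otimes\psi_{b,y}\rangle. \tag{6}$$
It is constant on cells.

For a union of cells $U$, form $U^+$ by tripling every maximal horizontal run of cells about its center, and then every maximal vertical run of the result, always clipping to the square. Then $|U^+|\le9|U|$. Moreover, $I_a(x)\times I_b(y)\subset U$ implies $I_a^+(x)\times I_b^+(y)\subset U^+$.

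*Fitting.* For $l\in[M]$, assign the number $t=i-l+1$ to each index $i\ge l$, and $t=l-i$ to each $i<l$. On each of these two sides, group the indices by $\lfloor\log t/\log(1+\eta^2)\rfloor$. Let $V_l$ be the space of functions that are constant on the groups. Define $\operatorname{Fit}_M(Y)$ as a function closest to $Y$ among all $\phi\otimes\phi'$ with $\phi\in V_l$, $\phi'\in V_{l'}$ and $l,l'\in[M]$.

*Unimodal regression* [1, steps (S3)–(S6)]. Given $\widehat{\mathbf H}$ and $\zeta$, compute a leading singular triplet $(\mathbf u,\sigma,\mathbf v)$. Let $\mathcal I(\mathbf u)$ be the smallest interval containing every $l$ for which some unit vector $\mathbf z\in\mathcal U_l$ has $|\langle\mathbf z,\mathbf u\rangle|\ge\sqrt{1-\zeta^2/\sigma^2}$. Return $\mathcal I(\mathbf u)\times\mathcal I(\mathbf v)$.

> **Algorithm 1. DISCUR: Distilled Search, Completion and Unimodal Regression**
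>
> **Inputs:** $n,\nu,\rho,s,\gamma,\delta$. **Output:** a box in $[n]^2$.
>
> **(S1)** Set $U_0=[0,1)^2$. For $r=0,\dots,R$, sample each cell of $U_r^+$ exactly $k8^r$ times. Let $Y_r$ equal the sample means on $U_r^+$ and zero elsewhere. If $r<R$, let $U_{r+1}$ be the sixteenth of the cells of $U_r$ with the largest scores $S_{Y_r}$.
>
> **(S2)** Let $\hat x$ be the first coordinate of a maximizer of $S_{Y_R}$ over $U_R$. Let $\hat I$ be the union of the dyadic intervals of length $w$ in $[0,1)$ that meet $[\hat x-2\Delta,\hat x+2\Delta]$.
>
> **(S3)** Repeat (S1) and (S2) with the coordinates exchanged to obtain $\hat J$. The intervals $\hat I,\hat J$ cut the square into five rectangles forming a cross and four corner rectangles, some possibly empty.
>
> **(S4)** Treat each rectangle separately, setting the data to zero outside it. For a rectangle of the cross, average $kL$ new samples per cell and apply $\operatorname{Fit}_N$. For a corner, use the estimate zero if $a_*>L/2$. Otherwise take $k$ new samples per cell, average to resolution $N'$, and apply $\operatorname{Fit}_{N'}$.
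>
> **(S5)** Add the nine estimates and average over the cells of resolution $n$ to obtain $\widehat{\mathbf H}$. Apply unimodal regression with $\zeta=\sigma\sqrt\gamma/10$.

### B. Correctness and Localization-Accuracy Trade-off

We begin with the regression stage. The following theorem applies to any estimate, including the one computed by PAMCUR.

**Theorem 1.** *Let $\mathbf H$ satisfy (A1), and let $\widehat{\mathbf H}$ have largest singular value $\sigma$. Suppose that $\|\mathbf H-\widehat{\mathbf H}\|\le\zeta$ and $\zeta^2/\sigma^2<1/2$. Put*
$$\xi=1-2\zeta^2/\sigma^2,\qquad\kappa=\max\{\xi^2/2,\ 2\xi^2-1\}.$$
*Then unimodal regression returns a box containing every peak of $\mathbf H$. It has at most $\rho_u^2n/\kappa$ rows and at most $\rho_v^2n/\kappa$ columns.*

*Proof:* Appendix A. ∎

Since $\xi-\zeta'=2(1-\sqrt{1-\zeta^2/\sigma^2})^2\ge0$, the resulting area bound is at most a quarter of (1). The ratio tends to $1/16$ as $\zeta/\sigma\to0$.

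The threshold $1/2$ cannot be raised. For a unimodal unit vector $\mathbf v$, the matrix $\widehat{\mathbf H}=(\mathbf e_1+\mathbf e_n)\mathbf v^T$ has $\sigma^2=2$. It lies at Frobenius distance one from both $\mathbf e_1\mathbf v^T$ and $\mathbf e_n\mathbf v^T$. A box valid for both fields needs all $n$ rows, although $\rho_u^2n=1$.

**Theorem 2.** *For every $\mathbf H\in\mathcal H(\nu,\rho,s)$, Algorithm 1 takes at most*
$$C_\gamma\Big(\nu^2+\frac{(K\log K)^{3/4}\log(1/\delta)}{s}\Big) \tag{7}$$
*samples. With probability at least $1-\delta$, it returns a box that contains every peak of $\mathbf H$ and whose number of entries is at most*
$$(1+\gamma)\,\rho_u^2\rho_v^2n^2. \tag{8}$$
*A non-adaptive strategy achieves the same guarantee with $C_\gamma(\nu^2+s^{-1}\log(\nu/\delta))$ samples.*

*Proof:* Appendix B. ∎

Three comments are in order.

1. The factor $1+\gamma$ cannot be replaced by any number below one. A field that is constant on a box and zero elsewhere has exactly $\rho_u^2\rho_v^2n^2$ peaks.
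2. The bound (8) involves the actual values $\rho_u,\rho_v$, which need not be known. One may always run the algorithm with $\rho=1$.
3. If both factors share one profile and (A2) is tight, then $\nu\rho^2=(\|\mathbf u_0\|_\infty\|\mathbf u_0\|_1)^2$. Its continuous analogue equals $2$, $4$ and $4$ for Gaussian, Laplacian and Cauchy profiles of any width. For bounded $\nu\rho^2$, (2) gives exactly $m_{\rm act}=\Theta(\nu^2+1/s)$.

Three lemmas lead to Theorem 2. The first shows that $\mathcal C$ correlates with every non-negative rank-one pattern of scales while having bounded Gaussian width. The second analyzes the search. Each round uses the coarser half of the remaining energy in each coordinate, so a whole rectangle carrying the finer half survives. The third controls the fits.

**Lemma 1.** *With respect to the Frobenius inner product, $\operatorname{rad}\mathcal C\le1$ and $\omega(\mathcal C)\le C$. If $\boldsymbol\alpha,\boldsymbol\beta\ge\mathbf 0$ are supported on initial segments $P,P'$, then some $\mathbf C\in\mathcal C$ supported on $P\times P'$ satisfies $\boldsymbol\alpha^T\mathbf C\boldsymbol\beta\ge\|\boldsymbol\alpha\|\|\boldsymbol\beta\|/(4\sqrt\Lambda)$.*

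*Proof:* Appendix C. ∎

**Lemma 2.** *With probability at least $1-\delta/10$, the integral of $f^2$ over $\{x\notin\hat I:|x-x_0|<2w\}$ is at most $\eta^2$. The same holds for $g$, $y_0$ and $\hat J$.*

*Proof:* Appendix D. ∎

**Lemma 3.** *Let $F$ be an outer product of two unimodal functions of resolution $M\ge2$, and let $\Xi$ be noise of level $\tau$ at that resolution. With probability at least $1-\delta$,*
$$\|\operatorname{Fit}_M(F+\Xi)-F\|\le C\eta\|F\|+C\tau\sqrt{\eta^{-2}\log M+\log(1/\delta)}.$$

*Proof:* Appendix E. ∎

### C. Complexity Computations

Round $r$ of a search takes at most $9\cdot16^{-r}N^2\cdot k8^r$ samples. The two searches therefore take at most $36kN^2$. The cross has area at most $10\Delta\le1/L$, so (S4) takes at most $2kN^2$.

Maximality of $a_*$ gives $2^D\le288N\rho^2/\eta^2$, and hence $D\le C_\gamma K$. Thus the total $38kN^2$ is bounded by (7).

There are $O(\log L)$ sampling rounds. Each $\mathcal K(t)$ has at most $\binom{3D}{D}\le8^D$ elements, so $\mathcal C$ has $N^{O(1)}$ elements. A fit at resolution $M$ requires $M^2$ singular value decompositions. The running time is therefore polynomial in $n$ and the number of samples.

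## IV. Lower Bounds

Let $m_{\rm act}$ and $m_{\rm pas}$ be the least sample budgets with which an adaptive or a non-adaptive strategy achieves the guarantee of Theorem 2 for $\gamma=1$ and $\delta=1/4$. Our converse holds even for a much easier task, and together with Theorem 2 it proves (2).

**Theorem 3.** *Let $\rho\le1/2$ and $\nu\rho^2\ge2$. Consider a strategy that takes at most $m$ samples. Suppose that for every $\mathbf H\in\mathcal H(\nu,\rho,s)$, with probability at least $3/4$, it returns a box of at most $n^2/4$ entries containing a peak. Then*
$$m\ge c\Big(\nu^2+\frac{K^{3/4}}{s\,(\log K)^{3/2}}\Big).$$
*If the strategy is non-adaptive, then $m\ge c(\nu^2+s^{-1}\log\nu)$.*

*Proof:* Appendix F. ∎

The hard fields have energy on a random set $A$ of scales in one coordinate and a random set $B$ in the other. The precision spent on each pair of scales depends on the observations, so the fixed-design bounds of [16], [17] do not apply. The next lemma replaces them. In it, $T_{ab}$ plays the role of the precision spent on the pair $(a,b)$.

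**Lemma 4.** *There are absolute constants $c_0>0$ and $D_0$ such that the following holds for $D\ge D_0$ and $t_0=c_0D^{-1/2}(\log D)^{-2}$. Under a measure $\mathbb P_0$, let $X_{ab}$, $a,b\in[D]$, be continuous martingales on $[0,m]$ that start at zero, have zero mutual covariations, and have bounded quadratic variations $T_{ab}$. Suppose that for all $z>0$,*
$$\mathbb P_0\Big(\max_a\sum_bT_{ab}(m)\ge z\Big)\le\frac{Dt_0}z,\qquad\max_a\,\mathbb P_0\Big(\max_bT_{ab}(m)\ge z\Big)\le\frac{t_0}z. \tag{9}$$
*Let $\mathbb P_{A,B}$ have density $\exp\sum_{(a,b)\in A\times B}(X_{ab}(m)-T_{ab}(m)/2)$ with respect to $\mathbb P_0$. Draw $A,B\subset[D]$ by including all elements independently, with probabilities $p=D^{-1/2}$ and $q=D^{-1/4}\sqrt{\log D}$ respectively. Then*
$$\operatorname{TV}(\mathbb E_{A,B}\mathbb P_{A,B},\ \mathbb P_0)\le1/5.$$

*Proof:* Appendix G. ∎

## V. Conclusions

Using unimodality during sampling and reconstruction removes the grid size from the cost of localizing a separable field. The remaining cost consists of $\nu^2$ samples to hit the field and $K^{3/4+o(1)}/s$ samples to overcome the noise. Our bounds on the second term differ by a factor $(\log K)^{9/4}$, which we have not closed. The constants in Algorithm 1 were chosen to simplify the proofs, and we have not evaluated it numerically.

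## Appendix A: Proof of Theorem 1

We treat the rows; the columns are symmetric. Put $\vartheta=\arcsin(\zeta/\sigma)<\pi/4$. The identity
$$\sigma(\mathbf I-\mathbf u_0\mathbf u_0^T)\mathbf u=(\mathbf I-\mathbf u_0\mathbf u_0^T)(\widehat{\mathbf H}-\mathbf H)\mathbf v$$
shows that, after a choice of sign, the angle between $\mathbf u$ and $\mathbf u_0$ is at most $\vartheta$. Taking $\mathbf z=\mathbf u_0$ shows that $\mathcal I(\mathbf u)=[l,r]$ contains every peak of $\mathbf u_0$.

A non-negative vector makes an angle of at most $\pi/2$ with $\mathbf u_0$, so it cannot be within $\vartheta$ of $-\mathbf u$. Consequently there are unit vectors $\mathbf z\in\mathcal U_l$ and $\mathbf z'\in\mathcal U_r$ whose inner products with $\mathbf u_0$ are at least $\cos2\vartheta=\xi$. Write $W=r-l+1$ and $S=\|\mathbf u_0\|_1$, and fix a peak $l_0$ of $\mathbf u_0$.

*First bound.* The mean of $\mathbf z$ over any interval $[a,b]\ni l_0$ is at most $(l_0-l+1)^{-1/2}$. For $a\le l$ this is the Cauchy–Schwarz inequality. For $a>l$, monotonicity bounds the mean by the mean over $[l,b]$.

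The non-empty superlevel sets of $\mathbf u_0$ are intervals containing $l_0$. Integrating over the levels gives $\xi\le S(l_0-l+1)^{-1/2}$. Adding the analogous bound on $r-l_0+1$ yields $W\le2S^2/\xi^2$.

*Second bound.* Let $E_t=\{i:\xi\mathbf z(i)>t\}$, and define $E'_t$ from $\mathbf z'$ in the same way. Then
$$\xi^2\le2\xi\langle\mathbf z,\mathbf u_0\rangle-\xi^2=2\int_0^\infty\sum_{i\in E_t}(\mathbf u_0(i)-t)\,dt, \tag{10}$$
and likewise for $E'_t$. If $E_t$ and $E'_t$ intersect, their union contains $[l,r]$. Splitting into the union and the intersection gives
$$\sum_{i\in E_t}(\mathbf u_0(i)-t)+\sum_{i\in E'_t}(\mathbf u_0(i)-t)\le(S-tW)_++\sum_i(\mathbf u_0(i)-t)_+.$$
If the two sets are disjoint, the last sum alone bounds the left side. Integrating and using (10), we get $2\xi^2\le S^2/W+1$.

The two bounds give $W\le S^2/\kappa=\rho_u^2n/\kappa$. ∎

## Appendix B: Proof of Theorem 2

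The sample count was established in Section III-C. Put $\tau=\epsilon/(N\sqrt k)$. By (A3) and (4),
$$h^2/\tau^2\ge\tfrac14C'_\eta\Lambda\log(1/\delta). \tag{11}$$

Condition on the searches, and suppose that both conclusions of Lemma 2 hold. Apply Lemma 3 with failure probability $\delta/20$ to each fit. The total failure probability is then less than $\delta$. We show that on this event each of the nine estimates has error at most $C\eta h$. Note that $G$ times the indicator of a rectangle is again an outer product of unimodal functions.

*The cross.* The noise level is $\tau/\sqrt L$, and $\log N\le L$. Lemma 3 and (11) give the claim for large $C'_\eta$.

*A corner $E\times E'$ when $a_*>L/2$.* Here $a_*>j$. By (4) and (5),
$$\int_{|x-x_0|\ge2w}f^2\le\frac{9\rho^2}{2w}\le9\rho^2(2^{a_*}-1)\le\frac{\eta^2}8.$$
Lemma 2 now gives $\|f1_E\|\le2\eta$. The zero estimate therefore has error at most $2\eta h$.

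*A corner $E\times E'$ when $a_*\le L/2$.* By (5), the unimodal function $\min\{f1_E,w^{-1/2}\}$ differs from $f1_E$ only where $x\in E$ and $|x-x_0|<w$. By Lemma 2 it is within $\eta$ of $f1_E$. By (3) it is also within $\eta$ of a function of resolution $N'$. Averaging to resolution $N'$ is an orthogonal projection, so the averages $\bar f$ of $f1_E$ and $\bar g$ of $g1_{E'}$ satisfy
$$\|\bar f-f1_E\|\le2\eta,\qquad\|\bar g-g1_{E'}\|\le2\eta,\qquad\|h\bar f\otimes\bar g-G1_{E\times E'}\|\le4\eta h. \tag{12}$$

These averages are unimodal. Indeed, the block means are monotone on either side of the block containing a peak. If that block has two neighbors, its mean is at least the smaller of their means.

Thus Lemma 3 applies to $h\bar f\otimes\bar g$. Since $D\ge L/2$ in this case, $\log N'\le C\log(L/\eta)\le C\Lambda\log(1/\eta)$. The claim follows from (11) and (12).

We add the nine errors and use (4). The last averaging in (S5) is an orthogonal projection that fixes $H$. Hence, for an absolute constant $C_1\ge1$,
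$$\|\widehat{\mathbf H}-\mathbf H\|_F\le C_1\eta\sigma_0=\sigma_0\sqrt\gamma/20. \tag{13}$$
In particular $\sigma\ge\sigma_0/2$, so $\zeta=\sigma\sqrt\gamma/10$ is a valid error bound. Theorem 1 applies with $\xi=1-\gamma/50$. Then $\kappa\ge1-2\gamma/25$ and $\kappa^{-2}\le1+\gamma$, which proves (8).

For the non-adaptive statement, sample every cell of $G$ exactly $\lceil C'_\eta\log(N/\delta)/(sN^2)\rceil$ times and apply $\operatorname{Fit}_N$ once. Lemma 3 and (4) give (13), and the proof finishes in the same way. ∎

## Appendix C: Proof of Lemma 1

The radius bound holds because $t_1,t_2\ge1$. The bound on the expected maximum of $D$ Gaussians gives $\omega(\mathcal K(t))\le Ct$. Doob's $L^2$ inequality gives $\omega(\mathcal P)\le2$. By (G2), each of the four parts of $\mathcal C$ has bounded width. Each part contains zero, so the width of the union is at most the sum of the four widths.

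Normalize $\|\boldsymbol\alpha\|=\|\boldsymbol\beta\|=1$. Call $\boldsymbol\alpha$ *$t$-sparse* if $\|\boldsymbol\alpha\|_1\le t/\sqrt{\log D}$.

If $\boldsymbol\alpha$ is $t$-sparse, rounding it down gives $\mathbf c\in\mathcal K(t)$, supported on $P$, with
$$\langle\mathbf c,\boldsymbol\alpha\rangle\ge1-\|\boldsymbol\alpha\|_1/(2\sqrt D)\ge1/2.$$
If it is not $t$-sparse, then
$$\langle\mathbf 1_P/\sqrt D,\boldsymbol\alpha\rangle\ge t/\sqrt{D\log D}=t\Lambda^{-2/3}.$$

If both vectors are $t_2$-sparse, the first part of $\mathcal C$ achieves $1/(4t_2)=1/(4\sqrt\Lambda)$.

Otherwise, by symmetry, suppose that $\boldsymbol\beta$ is not $t_2$-sparse. Pairing it with $\mathcal P$ contributes a factor of at least $\Lambda^{-1/6}$. If $\boldsymbol\alpha$ is $t_1$-sparse, pairing it with $\mathcal K(t_1)/t_1$ contributes at least $\Lambda^{-1/3}/2$. If it is not, pairing it with $\mathcal P$ contributes at least $\Lambda^{-1/3}$. In both cases the product is at least $\Lambda^{-1/2}/2$. ∎

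## Appendix D: Proof of Lemma 2

If $\int_{|x-x_0|<2w}f^2\le\eta^2$, there is nothing to prove, so assume the contrary. It suffices to show that $|\hat x-x_0|<\Delta$, because $\hat I$ then contains all points within $2w$ of $x_0$.

*Step 1: energy across scales.* We have $\langle\psi_{a,x},\psi_{a',x}\rangle\le3\cdot2^{-|a-a'|/2}$. Summing along a row shows that
$$\text{the Gram matrix of }(\psi_{a,x})_a\text{ has norm at most }18. \tag{14}$$

For $0\le a,b\le L$, put $\alpha_a=\langle f,\psi_{a,x_0}\rangle$ and $\beta_b=\langle g,\psi_{b,y_0}\rangle$. If $|x-x_0|\ge2^{-a}$, the interval of length $2^{-a}$ running from $x_0$ toward $x$ lies in $I_a^+(x_0)$, and $f\ge f(x)$ on it. Hence $f(x)\le2^{a/2}\alpha_a$.

The shell $2^{-a}\le|x-x_0|<2^{1-a}$ therefore contributes at most $2\alpha_a^2$ to $\int f^2$. Since $f(x_0)\le2^{L/2}\alpha_L$, the set $|x-x_0|<2^{-L}$ contributes at most $2\alpha_L^2$. It follows that
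$$\int_{|x-x_0|<2^{1-i}}f^2\le4\sum_{a\ge i}\alpha_a^2\qquad(0\le i\le L).$$

Also $\alpha_a\le3\rho\,2^{a/2}$ by (4), so $\sum_{a<a_*}\alpha_a^2\le9\rho^2(2^{a_*}-1)\le\eta^2/8$. The same estimates hold for $g$. Use $i=j$ for $f$ and $i=0$ for $g$. With $a_0=\max\{j,a_*\}$ and $b_0=a_*$, we obtain
$$\sum_{a\ge a_0}\alpha_a^2\ge\frac{\eta^2}8,\qquad\sum_{b\ge b_0}\beta_b^2\ge\frac18.$$

Recursively, let $a_{r+1}\ge a_r$ be a weighted median. This means that both $[a_r,a_{r+1}]$ and $[a_{r+1},L]$ carry at least half of $\sum_{a\ge a_r}\alpha_a^2$. Define $b_{r+1}$ likewise. Then
$$\sum_{a=a_r}^{a_{r+1}}\alpha_a^2\ge\frac{2^{-r}\eta^2}{16},\qquad\sum_{b=b_r}^{b_{r+1}}\beta_b^2\ge\frac{2^{-r}}{16}. \tag{15}$$
The rectangles $Q_r=I_{a_r}(x_0)\times I_{b_r}(y_0)$ are deterministic and nested. Put
$$\theta_r=\frac{h\eta\,2^{-r}}{256\sqrt\Lambda}.$$
Conditionally on the earlier rounds, $Y_r=G_r+\Xi_r$, where $G_r=G1_{U_r^+}$ and $\Xi_r$ is noise of level $\tau_r=8^{-r/2}\tau$.

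*Step 2: signal near the peak.* Suppose that $Q_r\subset U_r$. For $a\ge a_r$ and $b\ge b_r$, the support of $\psi_{a,x_0}\otimes\psi_{b,y_0}$ lies in $U_r^+$. Its inner product with $G_r$ is therefore $h\alpha_a\beta_b$. For all other $a,b$, the inner product is non-negative.

Apply Lemma 1 to the coefficient vectors restricted to the ranges in (15). We obtain a deterministic $\mathbf C_r\in\mathcal C$, supported on $a\le a_{r+1}$ and $b\le b_{r+1}$, for which the double sum in (6) with data $G_r$ is at least $4\theta_r$ at $(x_0,y_0)$. Because of its support, the double sum for $\mathbf C_r$ is constant on $Q_{r+1}$ whatever the data.

*Step 3: signal away from the peak.* Let $|x-x_0|\ge\Delta$ and $a\ge j$. Then $I_a^+(x)$ is at distance at least $\Delta/2$ from $x_0$. By (5), $\langle f,\psi_{a,x}\rangle^2\le18\cdot2^{-a}/\Delta$, and the sum over $a\ge j$ is at most $36w/\Delta$. By (14), $\sum_b\langle g,\psi_{b,y}\rangle^2\le18$. Since $0\le G_r\le G$ and $\operatorname{rad}\mathcal C\le1$,
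$$S_{G_r}(x,y)\le26h\sqrt{w/\Delta}\le\theta_R\le\theta_r. \tag{16}$$

*Step 4: noise.* By (14), the array $\langle\Xi_r,\psi_{a,x}\otimes\psi_{b,y}\rangle$ has covariance at most $18^2\tau_r^2\mathbf I$. Moreover, $\theta_r/\tau_r=2^{r/2}\theta_0/\tau$. Call a cell *noisy* in round $r$ if $S_{\Xi_r}>\theta_r$ on it. By (G1), Lemma 1 and (11), for large $C'_\eta$ each cell is noisy with conditional probability at most
$$\pi_r=(\delta/1000)^{2^r}.$$
The same bound holds for the event that the noise in the single sum of Step 2 is below $-\theta_r$.

We exclude the latter event in every round. For $r<R$, we also exclude the event that noisy cells fill more than $1/32$ of $U_r$, which has probability at most $32\pi_r$ by Markov's inequality. For $r=R$, we exclude the existence of any noisy cell, which has probability at most $4^L(\delta/1000)^L\le\delta/250$. These probabilities sum to less than $\delta/10$.

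*Step 5: induction.* Clearly $Q_0\subset U_0$. If $Q_r\subset U_r$, then Steps 2 and 4 give $S_{Y_r}\ge3\theta_r$ on $Q_{r+1}$. The score is subadditive in the data. By (16), a point with score above $2\theta_r$ must be noisy or satisfy $|x-x_0|<\Delta$.

For $r<R$, such points occupy measure at most $|U_r|/32+2\Delta\le|U_r|/16$ in $U_r$. They are therefore all retained, and $Q_{r+1}\subset U_{r+1}$. In round $R$, the maximum score is at least $3\theta_R$ and no cell is noisy. Hence $|\hat x-x_0|<\Delta$. ∎

## Appendix E: Proof of Lemma 3

Each $V_l$ has dimension at most $C\eta^{-2}\log M$. Let $\phi$ be unimodal with peak $l$, and let $\phi^*\in V_l$ equal the minimum of $\phi$ on each group.

On either side of $l$, a non-empty superlevel set of $\phi$ consists of the indices numbered $t=1,\dots,J$. Passing to $\phi^*$ removes only indices that share a group with $J+1$. These satisfy $t>(J+1)/(1+\eta^2)$, so there are at most $(J+1)\eta^2\le2\eta^2J$ of them. Integrating over levels and using $0\le\phi^*\le\phi$, we get
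$$\|\phi-\phi^*\|^2\le\|\phi\|^2-\|\phi^*\|^2\le2\eta^2\|\phi\|^2.$$
Applying this to both factors of $F$, with peaks $l_0$ and $l_0'$, gives a candidate $F^*$ for the fit with $\|F-F^*\|\le3\eta\|F\|$.

Let $\Gamma$ be the maximum of $\langle\Xi,\phi\otimes\phi'\rangle$ over $l,l'\in[M]$ and unit vectors $\phi\in V_l+V_{l_0}$, $\phi'\in V_{l'}+V_{l_0'}$. By (G1), (G2) and a union bound, with probability at least $1-\delta$,
$$\Gamma\le C\tau\sqrt{\eta^{-2}\log M+\log(1/\delta)}.$$

The difference $E=\operatorname{Fit}_M(F+\Xi)-F^*$ has rank at most two, and its singular vectors lie in such spaces. Thus $\langle\Xi,E\rangle\le\sqrt2\,\Gamma\|E\|$. Optimality of the fit gives
$$\|E\|^2\le2\langle F+\Xi-F^*,E\rangle\le2\|E\|\big(3\eta\|F\|+\sqrt2\,\Gamma\big).$$
The triangle inequality completes the proof. ∎

## Appendix F: Proof of Theorem 3

The parameters of Algorithm 1 are not used in this appendix or the next. Let $\mathbb P_0$ describe the experiment under the zero field.

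*Step 1: reduction to detection.* Call a prior on fields *hard* if it has the following properties:

- Its fields are supported in $[1,n/4]^2$.
- It gives probability at least $0.95$ to $\mathcal H(\nu,\rho,s)$.
- For every $m$-sample strategy of the type considered, the resulting law of the transcript is within $1/5$ in TV of its law under $\mathbb P_0$.

A hard prior rules out a strategy as in the theorem. Indeed, a box with at most $n^2/4$ entries cannot meet both this corner and its reflection through the center of the grid. For one of the two corners, the event that the output has at most $n^2/4$ entries and meets that corner has $\mathbb P_0$-probability at most $1/2$. Under the prior or its reflection, this event then has probability at most $0.7$. The hypothesis requires at least $0.95\cdot0.75>0.7$.

*Step 2: flat fields.* Put $n_0=\lceil n/\nu\rceil$, so that $n_0\le2n/\nu\le\rho^2n\le n/4$. The corner contains $M^2$ disjoint squares of side $n_0$, where $M=\lfloor n/(4n_0)\rfloor\ge n/(8n_0)\ge\nu/16$.

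Choose one square uniformly. Let the field be constant on it and zero elsewhere, with $\sigma_0^2=sn^2\epsilon^2$. This field belongs to $\mathcal H(\nu,\rho,s)$, and its squared height is at most $64sM^2\epsilon^2$.

Couple the experiment with $\mathbb P_0$ until the square is first sampled. This gives $\operatorname{TV}\le m/M^2$. Next, by the chain rule, the Kullback–Leibler divergence $\operatorname{KL}(\mathbb P_0\|\mathbb P_{\mathbf H})$ averages to at most $32sm$ over the squares. Pinsker's inequality gives $\operatorname{TV}\le4\sqrt{sm}$. Step 1 now yields
$$m\ge c\nu^2\qquad\text{and}\qquad m\ge c/s. \tag{17}$$

For a non-adaptive strategy, condition on its randomness. At most $M^2/20$ squares receive more than $20m/M^2$ samples. Removing them from the prior costs at most $1/20$ in TV. The likelihood ratios of the remaining squares are independent under $\mathbb P_0$, so their average has variance at most $e^{1280sm}/(0.95M^2)$.

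If $M\ge20$ and $1280sm\le\log M$, the total TV is at most $1/20+1/(2\sqrt{19})<1/5$. If $M<20$, then $\nu$ is bounded and (17) applies. In either case $m\ge cs^{-1}\log\nu$, which proves the non-adaptive claim.

*Step 3: multiscale fields.* Let $D\ge0$ be the largest integer with $4^Dn_0\le\rho^2n$. Then $D+1=\Theta(K)$. By (17), we may assume that $D$ exceeds any given absolute constant.

For $a\in[D]$, put $\ell_a=4^{D-a}n_0$. Let $n_1$ be the largest multiple of $\ell_1$ not exceeding $n/4$, so that $n_1\ge n/8$. Partition $[n_1]$ into consecutive intervals of length $\ell_a$ for each $a$. Draw $(i_0,j_0)$ uniformly from $[n_1]^2$. Let $I_a\ni i_0$ and $J_b\ni j_0$ be the intervals of lengths $\ell_a$ and $\ell_b$ in these partitions. With $A,B,p,q$ as in Lemma 4, define
$$\mathbf H=\mu\epsilon\Big(\sum_{a\in A}\frac{\mathbf 1_{I_a}}{\sqrt{\ell_a}}\Big)\Big(\sum_{b\in B}\frac{\mathbf 1_{J_b}}{\sqrt{\ell_b}}\Big)^T,\qquad\mu^2=\frac{4sn^2}{pqD^2}.$$

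Both factors are unimodal, constant on blocks of length $n_0$, and supported on at most $\rho^2n$ indices. When they are non-zero, this gives (A1) and (A2). Their squared norms are at least $\#A$ and $\#B$. For large $D$, Chebyshev's inequality gives $\#A\ge pD/2$ and $\#B\ge qD/2$ with probability at least $0.95$, and then (A3) holds.

*Step 4: one channel for each pair of scales.* We realize the experiment as a function of the processes in Lemma 4. Under $\mathbb P_0$, take independent Brownian motions $W_{ab}$. The initial $\sigma$-field contains $(i_0,j_0)$, the randomness of the strategy, and an auxiliary sequence of independent Gaussians.

The $k$th sample occupies the time interval $(k-1,k]$. Suppose that it is taken at $(i,j)$. Let $a'$ be the largest scale with $i\in I_{a'}$ and $b'$ the largest with $j\in J_{b'}$, using zero if there is none. For $a\le a'$ and $b\le b'$, set on this time interval
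$$v_{ab}=2^{-(a'-a)-(b'-b)-2},\qquad\dot T_{ab}=\frac{\mu^2}{\ell_a\ell_bv_{ab}}=\frac{4\mu^2\,2^{-(a'-a)-(b'-b)}}{\ell_{a'}\ell_{b'}}.$$
Set $\dot T_{ab}=0$ for all other pairs, and let $dX_{ab}=\dot T_{ab}^{1/2}dW_{ab}$. Note that $\sum v_{ab}\le1$. The answer given to the strategy is
$$\epsilon\sum_{a\le a',\,b\le b'}\frac{\mu}{\sqrt{\ell_a\ell_b}}\cdot\frac{X_{ab}(k)-X_{ab}(k-1)}{\dot T_{ab}},$$
plus an auxiliary centered Gaussian of variance $\epsilon^2(1-\sum v_{ab})$.

Conditionally on $(i_0,j_0)$, the strategy's randomness and the earlier answers, this answer is $\mathcal N(0,\epsilon^2)$ under $\mathbb P_0$. By Girsanov's theorem [19], it is $\mathcal N(\mathbf H(i,j),\epsilon^2)$ under $\mathbb P_{A,B}$. It therefore suffices to verify (9).

*Step 5: maximal inequalities.* Let $d_{ab}$ be the number of samples in $I_a\times J_b$, divided by $\ell_a\ell_b$. Then
$$T_{ab}(m)\le4\mu^2\sum_{a'\ge a,\ b'\ge b}2^{-(a'-a)-(b'-b)}d_{a'b'}.$$
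Summing the geometric series gives
$$\max_a\sum_bT_{ab}(m)\le16\mu^2\max_{a'}\sum_{b'}d_{a'b'},\qquad\max_bT_{ab}(m)\le8\mu^2\max_{b'}\sum_{a'\ge a}2^{-(a'-a)}d_{a'b'}. \tag{18}$$

Under $\mathbb P_0$, the sampled positions are independent of $(i_0,j_0)$. Hence $\mathbb E_0d_{ab}\le m/n_1^2$. Given the positions and $j_0$, the array $d_{ab}$ is a non-negative martingale in $a$, since it consists of averages over nested partitions. Given the positions and $i_0$, it is a martingale in $b$.

Doob's maximal inequality, applied to the two sums on the right sides of (18), proves (9) whenever $16\mu^2m/n_1^2\le t_0$. Since
$$\frac{16\mu^2m}{n_1^2}\le\frac{4096\,sm}{pqD^2}=\frac{4096\,sm}{D^{5/4}\sqrt{\log D}},$$
Lemma 4 shows that the prior is hard if $4096\,sm\le c_0D^{3/4}(\log D)^{-3/2}$. Step 1 and (17) complete the proof. ∎

## Appendix G: Proof of Lemma 4

Write $\lambda=\log D$ and $r_a(t)=\max_bT_{ab}(t)$. We average over $B$, stop the resulting likelihood ratio, and then average over $A$. The stochastic calculus used here is standard [19]. All stochastic exponentials below are true martingales, because the quadratic variations are bounded.

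*Step 1: averaging over $B$ and stopping.* The measure $\mathbb P_A=\mathbb E_B\mathbb P_{A,B}$ has density process
$$Z_A=\prod_b(1-q+qE_b^A),\qquad E_b^A=\exp\sum_{a\in A}(X_{ab}-T_{ab}/2).$$
By Itô's formula,
$$dZ_A=Z_A\sum_{a\in A}\sum_b\pi_b^A\,dX_{ab},\qquad\pi_b^A=\frac{qE_b^A}{1-q+qE_b^A}.$$

Let $\tau_A$ be the first time in $[0,m]$ at which one of the following holds, and $\infty$ if there is no such time:

- (a) $\max_a\sum_bT_{ab}\ge100Dt_0$;
- (b) $\sum_{a\in A}r_a\ge1/\lambda$;
- (c) $\max_bE_b^A\ge e^3$.

Let $\mathbb Q_A$ have density $\tilde Z_A=Z_A(\tau_A\wedge m)$. The densities of $\mathbb Q_A$ and $\mathbb P_A$ agree on $\{\tau_A=\infty\}$. Hence
$$\operatorname{TV}(\mathbb P_A,\mathbb Q_A)\le\mathbb Q_A(\tau_A\le m). \tag{19}$$

*Step 2: moments of the stopped densities.* The variable $\tilde Z_A$ is the terminal value of the stochastic exponential of
$$M_A(t)=\sum_{a\in A}\sum_b\int_0^{t\wedge\tau_A}\pi_b^A\,dX_{ab}.$$
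Up to time $\tau_A$ we have $\pi_b^A\le e^3q$, and every row sum of $T$ is at most $100Dt_0$. For $c_0\le1/(100e^6)$, it follows that
$$\langle M_A,M_{A'}\rangle_m\le100e^6q^2Dt_0\,\#(A\cap A')\le\#(A\cap A')/\lambda.$$
A product of stochastic exponentials equals the stochastic exponential of the sum, times the exponential of the sum of the pairwise covariations. Therefore
$$\mathbb E_0\prod_{i=1}^k\tilde Z_{A_i}\le\exp\Big(\frac1\lambda\sum_{i<i'}\#(A_i\cap A_{i'})\Big). \tag{20}$$

Take $k=2$, and recall that $Dp^2=1$. The density of $\bar{\mathbb Q}=\mathbb E_A\mathbb Q_A$ has second moment at most $(1+p^2(e^{1/\lambda}-1))^D$, which tends to one. Thus
$$\operatorname{TV}(\bar{\mathbb Q},\mathbb P_0)=o(1)\qquad(D\to\infty). \tag{21}$$

Next take $k=\lfloor\lambda\rfloor$ and $Z^{(a)}=\mathbb E_A[\tilde Z_A\mid a\in A]$. Consider $k$ independent copies of $A$, each conditioned to contain $a$. Each other element lies in $J\sim\operatorname{Bin}(k,p)$ of them, independently across elements. Since $\binom J2/\lambda\le J/2$ and $e^x\le1+xe^x$, for large $D$ we have
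$$\mathbb E\,e^{\binom J2/\lambda}\le1+\frac1\lambda\binom k2p^2e\,\big(1+p(\sqrt e-1)\big)^{k-2}\le1+2kp^2.$$
By (20),
$$\mathbb E_0(Z^{(a)})^k\le e^{k/2}(1+2kp^2)^D\le e^{3k}. \tag{22}$$

*Step 3: stopping is unlikely.* We bound the probability of stopping by each rule under $\mathbb Q_A$, averaged over $A$.

The event that (a) holds by time $m$ does not depend on $A$. By (9) and (21), its probability is at most $1/100+o(1)$.

For (b), put $\varphi_a=\min\{1,\lambda r_a(m)\}$. If (b) holds by time $m$, then $\sum_{a\in A}\varphi_a\ge1$. Integrating the second tail bound in (9) gives, for large $D$,
$$\mathbb E_0\varphi_a\le\lambda t_0\Big(1+\log\frac1{\lambda t_0}\Big)\le\lambda^2t_0=c_0D^{-1/2}.$$
By Hölder's inequality, (22) and $0\le\varphi_a\le1$, the probability of (b) is at most
$$p\sum_a\mathbb E_0[Z^{(a)}\varphi_a]\le pDe^3\big(c_0D^{-1/2}\big)^{1-1/k}\le e^4\sqrt{c_0}.$$
This is at most $1/100$ for small $c_0$.

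The event that $\tau_A\le m$ and (c) holds at $\tau_A$ is determined by time $\tau_A\wedge m$. It therefore has the same probability under $\mathbb Q_A$ and $\mathbb P_A$. Under any $\mathbb P_{A,B}$, the process $\log E_b^A$ stopped at $\tau_A$ is a continuous martingale with quadratic variation at most $1/\lambda$, plus a drift of at most $1/(2\lambda)$. For it to reach $3$, the martingale must reach $2$. By the exponential martingale inequality, this has probability at most $e^{-2\lambda}=D^{-2}$. A union bound over $b$ gives $1/D$.

Combining these three estimates with (19) and (21), we obtain
$$\operatorname{TV}(\mathbb E_A\mathbb P_A,\mathbb P_0)\le\frac1{50}+o(1),$$
where the $o(1)$ term depends only on $D$. This is at most $1/5$ for $D\ge D_0$. ∎
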